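# Spectral Zeros Replace Channel Knowledge in Universal Denoising

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a single noisy sequence can be denoised as well as by the Bayes rule if the source and the channel are both unknown and neither follows a parametric model. We show that zeros in the power spectrum of the source make this possible, and we determine three sharp thresholds. For oversampled sources, one denoiser attains the Bayes envelope over all unbiased channels whose memory decays like $e^{-w(n)}$ if and only if $\sum_n w(n)/n^2$ diverges. The noise may be non-Gaussian, colored and signal-dependent, and the oversampling ratio may be unknown. For sources with a smooth spectrum, a zero of infinite order is necessary and sufficient to handle all unbiased memoryless channels. A single zero is necessary and sufficient to handle additive i.i.d. noise of unknown law, under a mild condition on characteristic functions. The location of these zeros need not be known. The results concern squared loss. For bounded oversampled sources and memoryless channels, we also attain the Bayes envelope of every continuous loss.

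## I. Introduction

A denoiser has to decide which part of its input is signal. The Wiener and Kalman filters settle this by taking the statistics of signal and noise as given. The Discrete Universal Denoiser (DUDE) [2] dispenses with the statistics of the source, but it needs the exact channel. Frey, Manton and Zhu [1] recently removed this requirement for i.i.d. signals from a countable family of joint distributions. They showed that a Bayes mixture approaches the Bayes envelope under a *consistency condition*: within the family, the law of the noisy signal must determine the joint law. Their main illustration meets this condition by restricting two Poisson intensities to integer multiples of known incommensurable numbers. In practice, such a list of candidates is rarely available. One is more likely to know a qualitative property of the signal, for example that it is band-limited or DC-free.

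This leads to the problem studied here: *which properties of the source alone allow a denoiser that sees one noisy sequence to attain the Bayes envelope, whatever the channel?* We treat properties of the power spectrum. Although these involve only second moments, they turn out to give access to the optimal nonlinear denoiser.

The mechanism is as follows. Spectral zeros allow a noiseless sample to be interpolated linearly from samples outside a window around it. Applied to noisy samples, the interpolator is useless as an estimate, because it amplifies the noise enormously. However, it is nearly unbiased, and its noise is unrelated to the noise inside the window. It can therefore stand in for the noiseless sample when we evaluate a denoiser that reads this window. The amplified noise averages out along the sequence.

### A. Prior Work

*a) Known channel:* The DUDE and its extensions to general output alphabets [3] and continuous amplitudes [4] are universal over stationary sources when the channel is known and invertible. Stein's risk estimate [5] and its generalizations [6] also require the noise law. Like these works, we select a denoiser by estimating its loss from noisy data.

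*b) Unknown channel:* Gemelos, Sigurjónsson and Weissman [7] showed that the Bayes envelope is in general out of reach under channel uncertainty, and they adopted a minimax criterion instead. The work [1] treats countable and smooth finite-dimensional families of i.i.d. pairs. Other approaches use repeated noisy copies of all or part of the signal [8]–[11]. For additive noise, Kotlarski's identity [12] recovers the distributions from two copies. Gassiat, Le Corff and Lehéricy [13] recover them from light-tailed signals with suitably dependent coordinates; see also [14]. These deconvolution results estimate the law of the signal. They are the closest precursors of Theorem 4-2.

*c) A single noisy copy:* Blind-spot methods [15], [16] need no channel knowledge, but they estimate each sample without looking at its own noisy value. This has a cost. For a Gaussian source in white Gaussian noise of variance $\sigma^2$, the best blind-spot error $m'$ and the Bayes error $m$ satisfy $1/m=1/m'+1/\sigma^2$. UNSURE [17] narrows the gap under assumptions on the noise family, and [18] surveys the area. We know of no earlier single-copy scheme that attains the Bayes envelope over nonparametric families of sources and of signal-dependent channels.

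*d) Tools:* Exact interpolation of stationary sequences goes back to Kolmogorov and Yaglom [19], and the restoration of lost samples of oversampled signals is classical [20]. We also use the gap theorem of Levinson and Beurling [21], Ingham's construction [22], Pisarenko's estimate of the noise floor [23] and a variant of Capon's filter [24].

### B. Contributions and Outline

Our results are the following.

- For oversampled sources, we find the exact decay of channel memory that permits universal denoising (Theorem 2). For bounded sources and memoryless channels, we extend universality to all continuous losses (Theorem 3).
- For memoryless channels, we show that the classical interpolation conditions on the spectrum suffice, with no knowledge of where the spectrum vanishes (Theorem 4).
- For smooth spectra, we show that these conditions are also necessary (Theorem 5). Additive noise requires one zero, and general memoryless channels require a zero of infinite order.

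Section II states the problem and a general denoising strategy. Sections III-A and III-B contain the main results, and Section III-C contains the converses. The remaining proofs are in the Appendix.

### C. Notation

Processes are real and indexed by $\mathbb Z$, and $\|\cdot\|_2$ is the $L^2$ norm of a random variable. A *filter* is a finitely supported real sequence $a$, with $\ell^1$ and $\ell^2$ norms $|a|_1$ and $|a|_2$. We write $(aX)_t:=\sum_j a_jX_{t+j}$ and $\hat a(\omega):=\sum_j a_je^{ij\omega}$. The spectral measure $F$ of $X$ is the measure on the circle $[-\pi,\pi]$ with $\mathbb E X_0X_j=\int e^{ij\omega}F(d\omega)$, so that $\mathbb E(aX)_0^2=\int|\hat a|^2dF$. The density of its absolutely continuous part with respect to $d\omega/2\pi$ is $f$. Constants $C$ may depend on the source and the channel, but not on the sequence length.

## II. Denoising of Stationary Sequences

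In this section, we reduce universal denoising to the estimation of certain correlations between the noise and the noisy signal.

**Problem 1** *(Stationary denoising).* A *model* is the law of a jointly stationary pair of processes $(X,Y)$ with finite second moments. We call $X$ the source and $Z:=Y-X$ the noise, and we put $\sigma:=\|Z_0\|_2$. At sequence length $T$:

- Nature draws $(X,Y)$.
- The denoiser sees $Y_1,\dots,Y_T$ and returns $\hat X_1,\dots,\hat X_T$.
- It is charged $\sum_{t=1}^T(\hat X_t-X_t)^2$.

Let $X_t^*:=\mathbb E[X_t\mid Y]$, conditioned on the whole sequence. The *Bayes envelope* is $\mathbb E(X_0^*-X_0)^2$. By martingale convergence, it is the limit of the optimal per-component losses at length $T$. The per-component regret is

$$
\bar R_T:=\frac1T\sum_{t=1}^T\mathbb E(\hat X_t-X_t)^2-\mathbb E(X_0^*-X_0)^2=\frac1T\sum_{t=1}^T\mathbb E(\hat X_t-X^*_t)^2. \tag{1}
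$$

**Definition 1** *(Universality).* A denoiser is *universal* for a family of models if $\bar R_T\to0$ for every member of the family.

**Definition 2** *(Channels).* The *memory profile* of the noise is

$$
\alpha(n):=\big\|\,\mathbb E[Z_0\mid X,(Z_j)_{|j|\ge n}]\,\big\|_2,\qquad n\ge1 .
$$

The noise is *memoryless in mean* if $\alpha(1)=0$. It is *additive* if it is i.i.d., centered and independent of $X$.

Every memoryless channel with $\mathbb E[Y_t\mid X_t]=X_t$ is memoryless in mean. Examples are Poisson counting, speckle and dithered one-bit quantization. Decay of $\alpha$ implies $\mathbb E[Z_0\mid X]=0$. Some normalization of this kind is unavoidable, since a blind denoiser cannot detect an unknown gain.

All our denoisers work in stages $J=1,2,\dots$. A *schedule* consists of strictly increasing integers $N_J\ge J$ and $T_J\ge4JN_J$, chosen without reference to the model. At length $T$ we use the largest $J$ with $T_J\le T$ and write $N:=N_J$. Angle brackets $\langle\cdot\rangle$ denote the average over $N<t\le T-N$. At all other positions the denoiser returns $0$.

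Let $\mathcal U$ be the set of finitely supported rational sequences. Enumerate it so that the set $\mathcal U_J$ of its first $J$ elements is supported in $[-J,J]$. For $u\in\mathcal U_J$, put

$$
e_t(u):=\exp\Big(i\sum_ju_jY_{t+j}\Big),\qquad \zeta(u):=\langle Z_te_t(u)\rangle .
$$

The quantity $\zeta(u)$ is not observable. Suppose that we have an estimate $v(u)\in\mathbb C$ of it and an error bar $\varepsilon(u)\in[0,\infty]$, both computed from the data. Let $h_t(c):=\operatorname{Re}\sum_{u\in\mathcal U_J}c_ue_t(u)$. Our denoiser returns $\hat X_t:=h_t(\hat c)$, where $\hat c$ is a measurably chosen minimizer of the convex function

$$
S(c):=\big\langle(Y_t-h_t(c))^2\big\rangle+2\operatorname{Re}\sum_uc_uv(u)+2\sum_u|c_u|\varepsilon(u) \tag{2}
$$

over complex $c$ with $\sum_u|c_u|\le J$. Here $0\cdot\infty:=0$.

**Theorem 1** *(Sufficient conditions for the strategy (2)).* Suppose that the following hold in a given model as $T\to\infty$.

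1. The probability that $|v(u)-\zeta(u)|>\varepsilon(u)$ for some $u\in\mathcal U_J$ is $o(J^{-2})$.
2. For every $k$, those $u\in\mathcal U$ supported in $[-k,k]$ for which $\varepsilon(u)\to0$ in probability are dense in $\mathbb R^{2k+1}$.

Then $\bar R_T\to0$.

The proof is in Appendix A. No rate is required in condition 2, because the penalty in (2) keeps the denoiser from relying on frequencies that it has not yet learned.

## III. Denoising of Sources with Spectral Zeros

We now construct $v$ and $\varepsilon$ for three families of channels and show that the conditions we need cannot be weakened.

### A. Sufficient conditions for oversampled sources

A source is *oversampled* if $F$ vanishes on some neighborhood of the frequency $\pi$. The neighborhood may be arbitrarily small and is not known to the denoiser.

**Theorem 2** *(Threshold for channel memory).* Let $w:\mathbb N\to[0,\infty)$ be nondecreasing with $w(n)/\log n\to\infty$. Consider all models with an oversampled source and $\alpha(n)=O(e^{-w(n)})$. A universal denoiser for this family exists if and only if

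$$
\sum_{n\ge1}\frac{w(n)}{n^2}=\infty. \tag{3}
$$

Taking $w(n)=n/\log(n+2)$ gives one denoiser for all unbiased channels with finite or exponentially decaying memory. It assumes no ergodicity, no invertibility of the channel and no moments beyond the second. For $w(n)=n/\log^2(n+2)$, no universal denoiser exists.

Sufficiency is proved in Appendix B and necessity in Example 1. The idea of the first proof is to consider the cross-spectrum between $Y_t$ and $e_t(u)$. Near $\pi$, the source contributes nothing to it, so we observe the cross-spectrum between $Z_t$ and $e_t(u)$ there. Under (3), the values of this function on an arc determine it everywhere. In particular they determine its integral, which is the correlation that $\zeta(u)$ measures.

For memoryless channels, products of interpolators with disjoint supports stand in for powers of $X_t$. This removes the restriction to squared loss.

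**Theorem 3** *(Continuous losses).* Let $\ell:[-1,1]^2\to\mathbb R$ be continuous. There is a denoiser with values in $[-1,1]$ such that

$$
\frac1T\sum_{t=1}^T\mathbb E\,\ell(\hat X_t,X_t)\to\inf_h\mathbb E\,\ell(h(Y),X_0)
$$

for every oversampled source with $|X_t|\le1$ and every memoryless channel with $\mathbb E[Y_t\mid X_t=x]=x$ and $\sup_x\mathbb E[Y_t^2\mid X_t=x]<\infty$. The infimum is over all measurable $h$ with values in $[-1,1]$.

The proof is in Appendix C.

### B. Sufficient conditions for memoryless channels

When the noise is memoryless in mean, much less than a spectral gap is needed, and the denoiser can find the relevant frequencies itself. We use the two classical interpolation conditions

$$
\int\frac{|P|^2}{f}\,d\omega=\infty\quad\text{for every trigonometric polynomial }P\ne0, \tag{4}
$$

$$
\int\frac{d\omega}{f}=\infty, \tag{5}
$$

where $1/0:=\infty$. Let $\lambda_N$ be the smallest eigenvalue of the matrix $(\mathbb EX_jX_k)_{|j|,|k|\le N}$.

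**Theorem 4** *(Sufficient conditions for memoryless channels).* Fix a positive sequence $r_N\to0$, and consider models with finite fourth moments and $\lambda_N=O(r_N)$.

1. There is a denoiser that is universal for all such models in which (4) holds and the noise is memoryless in mean.
2. There is a denoiser that is universal for all such models in which (5) holds, the source is ergodic, the noise is additive, and the characteristic function of $Y_0$ vanishes on no interval.

The condition on $\lambda_N$ is mild. By Lemma 4 in Appendix D, (5) implies $\lambda_N\to0$, so every spectrum that satisfies (4) or (5) is covered by some $r$. The single choice $r_N=1/\log(N+2)$ covers every Hölder continuous spectrum with a zero and every spectrum with a gap. The condition on the characteristic function holds whenever $Y_0$ has an exponential moment.

The proof is in Appendix D, and we sketch it here. Let $\hat G$ be the matrix $(\langle Y_{t+j}Y_{t+k}\rangle)_{|j|,|k|\le N}$ and $\hat\mu$ its smallest eigenvalue. With $\rho:=J^{-4}$, define

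$$
q(a):=\big(a^{\mathsf T}(\hat G-\hat\mu I+\rho I)\,a\big)^{1/2}. \tag{6}
$$

The noise is white, so with high probability $q(a)^2$ bounds the power of the source that leaks through $a$. For item 1, we minimize $q$ over filters that equal the unit impulse on the window of $u$, and we correlate the filter output with $e_t(u)$. For item 2, only windows of length one can be treated in this way. Additivity makes up for this through the identity

$$
\mathbb E[Z_0e_0(u)]\;\mathbb E[e^{iu_0Y_0}]=\mathbb E[Z_0e^{iu_0Y_0}]\;\mathbb E[e_0(u)],
$$

which expresses the Fourier multiplier of [6] and reduces every window to a single sample.

For smooth spectra, Theorem 4 is exact.

**Theorem 5** *(Thresholds for smooth spectra).* Let $f\ge0$ be an even $C^\infty$ function on the circle. Consider models with finite fourth moments whose source is ergodic with spectral measure $f\,d\omega/2\pi$.

1. For noise that is memoryless in mean, a universal denoiser exists if and only if $f$ has a zero at which all its derivatives vanish.
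2. For additive noise such that the characteristic function of $Y_0$ vanishes on no interval, a universal denoiser exists if and only if $f$ has a zero.

In each case one denoiser works for all admissible $f$, while the impossibility holds even if $f$ is known.

*Proof.* If $f(\omega_0)=0$, then $f(\omega)\le C(\omega-\omega_0)^2$, which gives (5). Integrating $f$ against the Fejér kernel centered at $\omega_0$ gives $\lambda_N=O(1/N)$. If all derivatives vanish at $\omega_0$, then (4) holds, because $P\neq0$ vanishes there only to finite order. Theorem 4 with $r_N=1/N$ now proves sufficiency. Necessity follows from Examples 2 and 3 below. ∎

For instance, a nonzero rational spectrum never suffices for all memoryless channels, whereas it suffices for additive noise exactly when it has a zero on the unit circle.

### C. Necessity of the conditions

The next lemma is the form that the consistency condition of [1] takes for squared loss.

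**Lemma 1.** Suppose that two models give $Y$ the same law, but give different values to $\mathbb E[X_0g(Y)]$ for some square-integrable $g$. Then no denoiser is universal for both.

*Proof.* The two conditional means $X_0^*$ and $X_0^{**}$ are different elements of the same $L^2$ space. By (1) and the inequality $(x-y)^2+(x-z)^2\ge(y-z)^2/2$, the two regrets sum to at least $\|X_0^*-X_0^{**}\|_2^2/2>0$ for every $T$. ∎

**Example 1** *(Condition (3) fails).* Put $n_m:=\lceil2w(2^{m+1})\rceil$. Since $w$ is monotone and (3) fails, $\sum_mn_m2^{-m}<\infty$. Following [22], take independent random variables, of which $n_m$ are uniform on $[-e2^{-m},e2^{-m}]$ for each $m\ge m_0$. For large $m_0$, the law $F_0$ of their sum is supported in $[-1,1]$. If $m\ge m_0$ and $2^m\le|n|<2^{m+1}$, each of these $n_m$ variables has a characteristic function of modulus at most $1/e$ at $n$. The Fourier coefficients of $F_0$ therefore satisfy $b_n=O(e^{-2w(|n|)})$.

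Let $U$ and $V$ be centered Gaussian processes with spectral measure $F_0$, and let $W$ be standard white Gaussian noise, all independent. Consider the models

$$
(X,Z)=(U,\;V+W)\qquad\text{and}\qquad(X,Z)=(U+V,\;W).
$$

Both sources are oversampled, and $\alpha\equiv0$ in the second model. In the first, the covariance operator of $Z$ is at least the identity, so $\alpha(n)^2\le\sum_{|j|\ge n}b_j^2=O(e^{-2w(n)})$. The process $Y$ is the same in both models, but $\mathbb EX_0Y_0$ equals $1$ in the first and $2$ in the second. Lemma 1 proves necessity in Theorem 2.

**Example 2** *(The spectrum has no zero).* Let $0<\kappa<\min f$. Take a centered Gaussian process $G$ with spectral density $f-\kappa$, an i.i.d. $\mathcal N(0,\kappa)$ sequence $U$, and an i.i.d. sequence $V$ uniform on $\{\pm\sqrt\kappa\}$, all independent. The models $(X,Z)=(G+U,V)$ and $(X,Z)=(G+V,U)$ have ergodic sources with spectrum $f$ and additive noise. They share the same $Y$, whose marginal characteristic function is entire. Their values of $\mathbb E[X_0e^{isY_0}]$ differ by

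$$
\mathbb E[(U_0-V_0)e^{isY_0}]=i\,\mathbb E[e^{isG_0}]\,e^{-\kappa s^2/2}\big(\kappa s\cos(\sqrt\kappa s)-\sqrt\kappa\sin(\sqrt\kappa s)\big),
$$

which is nonzero at $s=\pi/(2\sqrt\kappa)$. This proves necessity in Theorem 5-2.

**Example 3** *(All zeros have finite order).* In this case $f$ has finitely many zeros, each of even order. Hence $f(\omega)=|P_0(e^{i\omega})|^2g(\omega)$, where $g$ is smooth, even and positive, and $P_0$ is a real polynomial with all its roots on the unit circle. Write $(1+z)P_0(z)=\sum_jp_jz^j$, and let $\Sigma:=\{j:p_j\ne0\}$. Then $0\in\Sigma$ and $d:=|\Sigma|\ge2$.

Fix $0<\kappa<\frac14\min g$. The smooth function $P_0(e^{i\omega})\,(g(\omega)-\kappa|1+e^{i\omega}|^2)^{1/2}$ has real, absolutely summable Fourier coefficients. Convolving i.i.d. random signs with these coefficients gives a bounded process $G$. Put

$$
X_t:=G_t+\sum_jp_{t-j}\,\xi_j,
$$

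where the $\xi_j$ are i.i.d. and independent of $G$. In the two models, $\xi_j/\sqrt{3\kappa}$ has the densities $(1\pm L_{d+1})/2$ on $[-1,1]$, where $L_{d+1}$ is the Legendre polynomial of degree $d+1$. These two laws of $\xi_j$ are centered with variance $\kappa$. Their moments agree up to order $d$ and differ at order $d+1$. Both sources are thus ergodic with spectrum $f$, and they are bounded by a common constant $M$.

Let the channel be memoryless, with outputs $\pm M$ and $\mathbb E[Y_t\mid X_t]=X_t$. The law of $Y$ is determined by the moments $\mathbb E\prod_{t\in A}Y_t=\mathbb E\prod_{t\in A}X_t$ over finite sets $A$. Each $\xi_j$ enters only $d$ of the $X_t$, so these moments agree in the two models. On the other hand,

$$
\mathbb E\Big[X_0\prod_{t\in\Sigma}Y_t\Big]=\mathbb E\Big[X_0\prod_{t\in\Sigma}X_t\Big].
$$

On the right, a power $\xi_j^{d+1}$ can occur only if $\Sigma-j\subseteq\Sigma$, that is, if $j=0$. Its coefficient is $p_0\prod_{t\in\Sigma}p_t\ne0$. The two models therefore give different values, which proves necessity in Theorem 5-1. The channel is the same in both models, so even knowing it would not help.

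**Remark 1** *(Limitations).* Our results are asymptotic, and we have not optimized the schedules or the rates of convergence. We also do not characterize all nonsmooth spectra. For additive noise and $f(\omega)=|\omega|^{1/2}$, for example, neither Theorem 4 nor Example 2 applies.

## Appendix

### A. Proof of Theorem 1

Let $L(c):=\langle(X_t-h_t(c))^2\rangle$. Since $X_t=Y_t-Z_t$, we have

$$
L(c)=\big\langle(Y_t-h_t(c))^2\big\rangle+2\operatorname{Re}\sum_uc_u\zeta(u)+\langle X_t^2-Y_t^2\rangle .
$$

Let $\mathcal E$ be the event that all error bars are valid. On $\mathcal E$, every feasible $c$ satisfies

$$
L(c)\le S(c)+\langle X_t^2-Y_t^2\rangle\le L(c)+4\sum_u|c_u|\varepsilon(u).
$$

Comparing $\hat c$ with $c$ and with $0$, we obtain on $\mathcal E$

$$
L(\hat c)\le L(c)+\min\Big\{4\sum_u|c_u|\varepsilon(u),\;L(0)\Big\}. \tag{7}
$$

Outside $\mathcal E$ we have $L(\hat c)\le2L(0)+2J^2$. The variables $L(0)=\langle X_t^2\rangle$ are uniformly integrable in $T$, being averages of identically distributed integrable variables. By condition 1, the complement of $\mathcal E$ therefore contributes $o(1)$ to $\mathbb EL(\hat c)$. The $2N\le T/(2J)$ boundary positions also contribute $o(1)$ to the regret.

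Fix $\eta>0$. By martingale convergence, there is $k$ such that $\mathbb E[X_0\mid Y_{-k},\dots,Y_k]$ is within $\eta$ of $X_0^*$ in $L^2$. The exponentials $e_0(u)$ with $u$ in the dense set of condition 2 span a dense subspace of the square-integrable functions of $Y_{-k},\dots,Y_k$. Indeed, a function orthogonal to all of them defines a finite measure whose continuous Fourier transform vanishes on a dense set.

Hence there is a fixed $c$, supported on finitely many such $u$, with $\|h_0(c)-X_0^*\|_2\le2\eta$. It is feasible for large $J$. For this $c$, the minimum in (7) tends to zero in probability, and hence in mean by uniform integrability. By stationarity, $\mathbb EL(c)\le\mathbb E(X_0^*-X_0)^2+4\eta^2$. Thus $\limsup\bar R_T\le4\eta^2$. ∎

### B. Proof of Sufficiency in Theorem 2

We first show that distant noise samples have small empirical correlation with any bounded function of a window.

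**Lemma 2.** Let $g_t=g(Y_{t-k},\dots,Y_{t+k})$ be complex with $|g|\le1$, and let $k<|j|\le N$. Then

$$
\mathbb E|\langle Z_{t+j}g_t\rangle|^2\le\sigma\,\alpha(|j|-k)+8N\sigma^2/T .
$$

*Proof.* Put $A_t:=Z_{t+j}g_t$ and $n:=|j|-k$. If $|t-t'|\ge2N$, then $g_t\overline{A_{t'}}$ is a function of $X$ and of noise samples at distance at least $n$ from $t+j$. Conditioning on these and using the Cauchy–Schwarz inequality gives $|\mathbb EA_t\overline{A_{t'}}|\le\alpha(n)\sigma$. For each $t$, fewer than $4N$ values of $t'$ remain, and for these $|\mathbb EA_t\overline{A_{t'}}|\le\sigma^2$. The average has at least $T/2$ terms. ∎

We use the following theorem of Levinson and Beurling [21, Ch. VII]. *Let $\mu$ be a finite complex measure on $\mathbb R$ with $\int_1^\infty x^{-2}\log|\mu|((x,\infty))\,dx=-\infty$. If the Fourier transform of $\mu$ vanishes on an interval, then $\mu=0$.*

**Lemma 3.** Let $w$ be as in Theorem 2 and satisfy (3). Fix an integer $k\ge0$ and numbers $0<\delta<\pi$ and $\eta>0$. Put $\beta_j:=1$ for $|j|\le k$ and $\beta_j:=e^{-w(|j|-k)/2}$ otherwise. There is a filter $a$ with

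$$
\sup_{|\omega|\le\pi-\delta}|\hat a(\omega)|\le\eta\qquad\text{and}\qquad\sum_j\beta_j\,|a_j-\mathbb 1_{j=0}|\le\eta .
$$

*Proof.* Let $K:=[-\pi+\delta,\pi-\delta]$. In the complex Banach space $C(K)\times\ell^1(\beta)$, consider the subspace of pairs $(\hat a|_K,a)$ with $a$ complex and finitely supported. Suppose that $(0,\mathbb 1_{j=0})$ is not in its closure. The Hahn–Banach theorem then gives a complex measure $\nu$ on $K$ and a sequence $b$ such that

$$
|b_j|\le C\beta_j,\qquad b_0\ne0,\qquad b_j=\int e^{ij\omega}\nu(d\omega)\quad\text{for all }j.
$$

Since $\sum_ne^{-w(n)/4}<\infty$, the sequence $b$ is summable, and $\sum_{j>m}|b_j|\le Ce^{-w(m-k)/4}$ for $m>k$. Thus $\nu$ has the continuous density $\sum_jb_je^{-ij\omega}$, which must vanish on the arc outside $K$. By (3), the gap theorem applies to the measure with mass $b_j$ at $j$. It gives $b=0$, a contradiction.

So a complex $a$ with the required properties exists. As $K$ is symmetric, its real part has them too. ∎

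At stage $J$, take $a$ from Lemma 3 with $k=J$, $\delta=1/J$ and $\eta=J^{-5}$. Choose the schedule so that $a$ is supported in $[-N,N]$ and $(1+|a|_1)\sqrt{N/T_J}\le J^{-5}$. Set

$$
v(u):=\langle(aY)_te_t(u)\rangle,\qquad\varepsilon(u):=1/J .
$$

Then

$$
v(u)-\zeta(u)=\langle(aX)_te_t(u)\rangle+\sum_j(a_j-\mathbb 1_{j=0})\,\langle Z_{t+j}e_t(u)\rangle .
$$

For large $J$, the measure $F$ is supported in $[-\pi+\delta,\pi-\delta]$, so the first term has mean modulus at most $\eta\|X_0\|_2$. For all $|j|\le N$ we have

$$
\mathbb E|\langle Z_{t+j}e_t(u)\rangle|\le C\big(\beta_j+\sqrt{N/T}\big).
$$

This is immediate for $|j|\le J$ and follows from Lemma 2 otherwise. Hence $\mathbb E|v(u)-\zeta(u)|\le CJ^{-5}$.

By Markov's inequality and a union bound over $\mathcal U_J$, some error bar fails with probability at most $CJ^{-3}$. Both conditions of Theorem 1 hold. ∎

### C. Proof of Theorem 3

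Let $h^1,h^2,\dots$ enumerate the real trigonometric polynomials in finitely many samples with rational frequencies and coefficients, clipped to $[-1,1]$. Order them so that $h_t^j$ depends only on $Y_{t-j},\dots,Y_{t+j}$. As in Appendix A, they are $L^2$-dense among the $[-1,1]$-valued functions of $Y$. Since $\ell$ is uniformly continuous, $\inf_j\mathbb E\,\ell(h^j_0,X_0)$ equals the infimum in the theorem. By stationarity, no denoiser does better than this infimum.

At stage $J$, choose a polynomial $\sum_{m=0}^D\psi_m(\hat x)x^m$ that is uniformly within $1/J$ of $\ell(\hat x,x)$. Let $B\ge1$ bound all $|\psi_m|$ on $[-1,1]$, and put $\eta:=1/(JB(D+1)^2)$.

Apply Lemma 3 with $w(n)=n$, and keep the part of $-a$ outside $[-k,k]$. This shows that for every $k$ there are filters $b$ supported outside $[-k,k]$ for which $|1-\hat b|$ is arbitrarily small on $|\omega|\le\pi-1/J$. We can therefore successively choose filters $b^1,\dots,b^D$, with disjoint supports outside $[-J,J]$, such that

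$$
\sup_{|\omega|\le\pi-1/J}|1-\hat b^l(\omega)|\le\eta\prod_{l'<l}(1+|b^{l'}|_1)^{-1}.
$$

Let $N$ be large enough that $[-N,N]$ contains their supports. For $0\le m\le D$, put

$$
\Lambda^m_t:=\prod_{l\le m}(b^lY)_t,\qquad\Pi^m_t:=\prod_{l\le m}(b^lX)_t .
$$

The denoiser uses the $h^j$ with $j\le J$ that minimizes $\hat L_j:=\big\langle\sum_m\psi_m(h_t^j)\Lambda_t^m\big\rangle$.

Let $J$ be so large that $F$ is supported in $|\omega|\le\pi-1/J$ and $\mathbb E[Y_t^2\mid X]\le J$. Replacing the factors of $\Pi_t^m$ by $X_t$ one at a time, starting with the last, gives $\mathbb E|\Pi_t^m-X_t^m|\le D\eta$.

Next consider $\Delta_t:=\psi_m(h_t^j)(\Lambda_t^m-\Pi_t^m)$. Given $X$, the factors of $\Lambda^m_t$ and the variable $h_t^j$ are independent, so $\mathbb E[\Delta_t\mid X]=0$. Moreover, $\Delta_t$ and $\Delta_{t'}$ are conditionally independent if $|t-t'|>2N$. Hence

$$
\mathbb E\langle\Delta_t\rangle^2\le\frac{2(4N+1)}{T}\,B^2J^D\prod_{l\le D}(1+|b^l|_1)^2 .
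$$

The right side does not depend on the model. We choose $T_J$ so that the sum of $\mathbb E|\langle\Delta_t\rangle|$ over $j\le J$ and $m\le D$ is at most $1/J$. Adding the three sources of error gives

$$
\mathbb E\max_{j\le J}\big|\hat L_j-\langle\ell(h^j_t,X_t)\rangle\big|\le3/J .
$$

The expected average loss of the selected function is thus at most $\min_{j\le J}\mathbb E\,\ell(h_0^j,X_0)+6/J$. The boundary positions contribute $o(1)$. ∎

### D. Proof of Theorem 4

Let $\mathcal A_k$ be the set of filters with $a_0=1$ and $a_j=0$ for $0<|j|\le k$. The next lemma is classical [19], and we include its short proof.

**Lemma 4.** Under (4), $\inf_{a\in\mathcal A_k}\int|\hat a|^2dF=0$ for every $k$. Under (5), this holds for $k=0$.

*Proof.* Suppose that the infimum is positive. Taking real parts shows that it stays positive if complex coefficients are allowed. Then some $g\in L^2(F)$ satisfies $\int g\,dF\ne0$ and $\int ge^{ij\omega}dF=0$ for $|j|>k$. Hence $g\,dF=P\,d\omega/2\pi$ for a trigonometric polynomial $P\ne0$ of degree at most $k$. So $gf=P$ almost everywhere, and $\int|P|^2/f=\int|g|^2f<\infty$, contrary to the assumption. ∎

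Choose the schedule so that $r_{N}\le J^{-8}$ and $T_J=4N^{22}$. Recall the definition (6) of $q$ with $\rho=J^{-4}$, and note that $q(a)\ge\sqrt\rho\,|a|_2$ always holds.

**Lemma 5.** Suppose that the noise is memoryless in mean, that fourth moments are finite and that $\lambda_N=O(r_N)$. With probability $1-O(J^{-4})$, all filters supported in $[-N,N]$ satisfy

$$
\langle(aX)_t^2\rangle\le q(a)^2\le\langle(aX)_t^2\rangle+2\rho|a|_2^2 . \tag{8}
$$

*Proof.* Let $G^X:=(\langle X_{t+j}X_{t+k}\rangle)_{j,k}$ and $\tau:=\langle Z_t^2\rangle$, and write $\hat G=G^X+\tau I+E$. The entries of $E$ are sums of terms of three kinds.

- Averages $\langle X_{t+j}Z_{t+k}\rangle$. The summands are orthogonal because $\alpha(1)=0$.
- Averages $\langle Z_{t+j}Z_{t+k}\rangle$ with $j\ne k$. The summands are again orthogonal, since the largest time index in a product of two different summands occurs only once.
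- Differences $\langle Z_{t+j}^2\rangle-\tau$, in which all but at most $2N$ summands cancel.

The first two kinds have $L^2$ norm at most $CT^{-1/2}$, and the third has mean modulus at most $CN/T$. Hence the operator norm satisfies $\mathbb E\|E\|\le CN^3T^{-1/2}\le CJ^{-8}$.

Evaluating $G^X$ at an eigenvector for $\lambda_N$ shows that $\mathbb E\lambda_{\min}(G^X)\le\lambda_N\le CJ^{-8}$. By Markov's inequality, with probability $1-O(J^{-4})$ we have both $\|E\|\le\rho/4$ and $\lambda_{\min}(G^X)\le\rho/2$. In that case $\tau-\rho/4\le\hat\mu\le\tau+3\rho/4$, and therefore

$$
G^X\preceq\hat G-\hat\mu I+\rho I\preceq G^X+2\rho I. \qquad ∎
$$

For $k\le J$, let $a^{(k)}$ minimize $q$ over the filters in $\mathcal A_k$ that are supported in $[-N,N]$. We record two consequences of Lemma 5.

First, suppose that the infimum in Lemma 4 is zero for a given $k$. Fix any $a\in\mathcal A_k$. For large $T$, on the event (8), we have $q(a^{(k)})^2\le\langle(aX)^2_t\rangle+2\rho|a|_2^2$. The mean of the right side tends to $\int|\hat a|^2dF$, which can be made arbitrarily small. Hence

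$$
q(a^{(k)})\to0\quad\text{in probability.} \tag{9}
$$

Second, let $g_t$ be a function of $Y_{t-k},\dots,Y_{t+k}$ with $|g_t|\le1$, and put $\Gamma^2:=\sum_{k<|j|\le N}|\langle Z_{t+j}g_t\rangle|^2$. Lemma 2 gives $\mathbb E\Gamma^2\le CN^2/T$, so $\Gamma^2\le\rho$ except with probability $O(J^{-16})$. On this event and the event (8), the Cauchy–Schwarz inequality gives, for $a=a^{(k)}$,

$$
\big|\langle(aY)_tg_t\rangle-\langle Z_tg_t\rangle\big|
\le|\langle(aX)_tg_t\rangle|+\Big|\sum_{|j|>k}a_j\langle Z_{t+j}g_t\rangle\Big|
\le q(a)+|a|_2\Gamma\le2q(a). \tag{10}
$$

*Proof of item 1.* For $u\in\mathcal U_J$, let $k$ be the smallest integer such that $u$ is supported in $[-k,k]$. Set

$$
v(u):=\langle(a^{(k)}Y)_te_t(u)\rangle,\qquad\varepsilon(u):=2q(a^{(k)}).
$$

By (10) and a union bound, all error bars are valid with probability $1-O(J^{-4})$. By Lemma 4 and (9), $\varepsilon(u)\to0$ in probability for every fixed $u$. Theorem 1 applies. ∎

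*Proof of item 2.* Fix $u\in\mathcal U_J$ and put $s:=u_0$. Let $u'$ be the sequence that equals $s$ at index $0$ and vanishes elsewhere, so that $e_t(u')=e^{isY_t}$. Define

$$
\varphi:=\mathbb Ee^{isZ_0},\qquad\chi:=\mathbb EZ_0e^{isZ_0},\qquad\Phi(u):=\langle e_t(u)\rangle,\qquad Q(u):=\langle e_t(u)e^{-isZ_t}\rangle,
$$

and

$$
D_1(u):=\zeta(u)-\chi Q(u),\qquad D_2(u):=\Phi(u)-\varphi Q(u).
$$

We use the same definitions for $u'$. Each summand of $D_1$ or $D_2$ is a centered function of $Z_t$ times the factor $e_t(u)e^{-isZ_t}$, which has modulus one and does not involve $Z_t$. As the noise is additive, summands more than $J$ apart are orthogonal. Thus $\mathbb E|D_1|^2+\mathbb E|D_2|^2\le CJ/T$, uniformly in $u$. Now

$$
\zeta(u)\Phi(u')-\zeta(u')\Phi(u)=D_1(u)\Phi(u')-D_1(u')\Phi(u)+\chi\big(Q(u)D_2(u')-Q(u')D_2(u)\big),
$$

where $|\Phi|\le1$, $|Q|\le1$ and $|\chi|\le\sigma$. By Markov's inequality and a union bound, with probability $1-O(J^{-4})$ all $u\in\mathcal U_J$ satisfy

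$$
|\zeta(u)\Phi(u')-\zeta(u')\Phi(u)|\le\sqrt\rho\le q(a^{(0)}). \tag{11}
$$

Set

$$
v(u):=\frac{\Phi(u)}{\Phi(u')}\,\big\langle(a^{(0)}Y)_te^{isY_t}\big\rangle,\qquad\varepsilon(u):=\frac{3\,q(a^{(0)})}{|\Phi(u')|},
$$

with $v(u):=0$ and $\varepsilon(u):=\infty$ if $\Phi(u')=0$. Combining (11) with (10) for $k=0$ and $g_t=e^{isY_t}$ shows that all error bars are valid with probability $1-O(J^{-4})$.

The process $Y$ is ergodic, being the sum of an ergodic process and an independent i.i.d. process. Hence $\Phi(u')\to\mathbb Ee^{isY_0}$ in probability. By Lemma 4 and (9), $\varepsilon(u)\to0$ in probability whenever this limit is nonzero. By assumption, the limit is nonzero on an open dense set of values of $s$. Both conditions of Theorem 1 hold. ∎

## References

[1] M. Frey, J. H. Manton, and J. Zhu, "Universal denoising without channel knowledge," arXiv:2607.28948, 2026.

[2] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

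[3] A. Dembo and T. Weissman, "Universal denoising for the finite-input general-output channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[4] K. Sivaramakrishnan and T. Weissman, "Universal denoising of discrete-time continuous-amplitude signals," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] C. M. Stein, "Estimation of the mean of a multivariate normal distribution," *Ann. Statist.*, vol. 9, 1981.

[6] M. Raphan and E. P. Simoncelli, "Least squares estimation without priors or supervision," *Neural Comput.*, vol. 23, 2011.

[7] G. Gemelos, S. Sigurjónsson, and T. Weissman, "Universal minimax discrete denoising under channel uncertainty," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[8] J. Nötzel and A. Winter, "Information theoretic principles of universal discrete denoising," arXiv:1705.08394, 2017.

[9] J. Lehtinen et al., "Noise2Noise: Learning image restoration without clean data," in *Proc. ICML*, 2018.

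[10] N. Ignatiadis, S. Saha, D. L. Sun, and O. Muralidharan, "Empirical Bayes mean estimation with nonparametric errors via order statistic regression on replicated data," arXiv:1911.05970, 2019.

[11] B. Walder, M. Haltmeier, L. Neumann, N. Gruber, and G. Hwang, "ELIPPS: Exact learning for inverse problems from partial self-supervision," arXiv:2609.23683, 2026.

[12] I. Kotlarski, "On characterizing the gamma and the normal distribution," *Pacific J. Math.*, vol. 20, 1967.

[13] É. Gassiat, S. Le Corff, and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," *Ann. Statist.*, vol. 50, 2022.

[14] J. Capitao-Miniconi, É. Gassiat, and L. Lehéricy, "Deconvolution of repeated measurements corrupted by unknown noise," arXiv:2409.02014, 2024.

[15] J. Batson and L. Royer, "Noise2Self: Blind denoising by self-supervision," in *Proc. ICML*, 2019.

[16] A. Krull, T.-O. Buchholz, and F. Jug, "Noise2Void: Learning denoising from single noisy images," in *Proc. CVPR*, 2019.

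[17] J. Tachella, M. Davies, and L. Jacques, "UNSURE: Self-supervised learning with unknown noise level and Stein's unbiased risk estimate," in *Proc. ICLR*, 2025.

[18] J. Tachella and M. Davies, "Self-supervised learning from noisy and incomplete data," arXiv:2601.03244, 2026.

[19] Yu. A. Rozanov, *Stationary Random Processes*. Holden-Day, 1967.

[20] R. J. Marks II, "Restoring lost samples from an oversampled band-limited signal," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 31, 1983.

[21] P. Koosis, *The Logarithmic Integral I*. Cambridge University Press, 1988.

[22] A. E. Ingham, "A note on Fourier transforms," *J. London Math. Soc.*, vol. 9, 1934.

[23] V. F. Pisarenko, "The retrieval of harmonics from a covariance function," *Geophys. J. R. Astron. Soc.*, vol. 33, 1973.

[24] J. Capon, "High-resolution frequency-wavenumber spectrum analysis," *Proc. IEEE*, vol. 57, 1969.
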